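# On Maximal Decidable Extensions of Polynomial Programs with Equality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. proved that termination is decidable for multi-path polynomial programs with equality guards. We study how far this family can be enlarged over the reals by semialgebraic tests, used without negation, and by total semialgebraic operations, all with algebraic coefficients. The set of non-terminating inputs remains computable if the tests are arc-symmetric sets and the operations are continuous functions with arc-symmetric graphs. This class is maximal: *any* other test or operation, together with finitely many Nash functions of one variable, makes termination undecidable for a fixed loop with two paths. For piecewise rational operations no auxiliary functions are needed, and exactly the continuous rational ones preserve decidability. If assignments are kept polynomial, one may also test arbitrary inequalities on a variety whose positive-dimensional subvarieties are all of log general type. For polynomial assignments this yields a complete classification of the tests of dimension one and of the tests in two variables. For example, adding the test $x^2+y^2=1\wedge x\ge0$ makes termination undecidable, whereas adding $x^4+y^4=1\wedge x\ge0$ does not.

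## 1. Introduction

Termination is among the basic correctness properties of a program, and no algorithm decides it in general. Complete methods therefore restrict the tests and assignments that a program may contain. Whenever such a method is found, one wants to know which of its restrictions are necessary.

Li, Zhan, Chen, Lu, Wu and Katoen [16] gave a complete method for *multi-path polynomial programs* (MPPs) with equality guards. Such a program repeatedly chooses one of finitely many polynomial assignments, for as long as a polynomial equation holds. The inputs that survive $n$ iterations form a descending chain of algebraic sets. By Hilbert's basis theorem this chain reaches the set of non-terminating inputs (NTI) after finitely many steps. Li et al. present their family as the largest one known to have a decidable termination problem, and point to the undecidability caused by inequalities and inequations.

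Those undecidability results concern particular tests, such as $x\ge0$ or $x\ne0$ on an unconstrained variable. They do not say whether a program may take cube roots, divide by $x^2+y^2$, or check that a point lies on a given arc of a curve. In this article we ask which semialgebraic primitives can be added to real MPPs without losing decidability. Throughout, the primitives have algebraic coefficients, operations are total, and guards do not contain negation.

Our contributions are the following.

- **A maximal decidable class.** The NTI is computable when tests are arc-symmetric sets and operations are continuous with arc-symmetric graphs (Theorem 5.4). Every other semialgebraic primitive causes undecidability once the Nash (analytic semialgebraic) functions of one variable are available (Theorem 6.4). Hence this is the largest decidable class that contains those functions.
- **A dichotomy for arithmetic subroutines.** An operation written with $+,-,\times,\div$ and case distinctions can be added to MPPs without losing decidability if and only if it is a continuous rational function (Theorem 6.5). Over $\mathbb C$ only polynomials can be added (Proposition 6.6).
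- **Harmless inequalities.** With polynomial assignments, the NTI remains computable when arbitrary inequalities are tested on a variety whose positive-dimensional subvarieties are all of log general type (Theorem 7.2).
- **A dichotomy for tests.** With polynomial assignments, a test of dimension at most one, or in two variables, preserves decidability if and only if its pull-back under every polynomial map from a line, a circle or a branch of a hyperbola is finite or the whole curve (Theorem 7.4).

Every undecidability statement holds for one fixed loop with two paths. Every decidability statement comes with an algorithm for the whole NTI. Table 1 shows some consequences.

| NTI computable | Termination undecidable |
|---|---|
| test $xy=1\wedge x\ge0$ | test $xy=1\wedge x\ge1$ |
| test $x^4+y^4=1\wedge x\ge0$ | test $x^2+y^2=1\wedge x\ge0$ |
| operation $x^3/(x^2+y^2)$ | operation $x^2/(x^2+y^2)$ |
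| operation $\sqrt{x^4+y^4}$ | operation $\sqrt{x^2+y^2}$ |

*Table 1. The effect of adding one primitive to real MPPs. Each test is a single indivisible predicate. Both quotients are set to $0$ at the origin.*

Two arguments carry most of the work. The lower bounds simulate a counter machine using any infinite proper semialgebraic subset of a line, a circle or a branch of a hyperbola. The circle is the delicate case, because a counter stored as an angle returns arbitrarily close to its zero position. For the harmless inequalities, the descending chain condition is not available. Instead we extract from arbitrarily long runs a variety that the program maps dominantly to itself. A finiteness theorem for dominant maps then forces the tested values to repeat.

### 1.1. Related work

Bradley, Manna and Sipma [7] proved undecidability for MPPs with inequality guards, and Müller-Olm and Seidl [18] encoded Post's correspondence problem in guarded affine programs. Later work obtained undecidability for integer loops with a piecewise linear operation [4] and for small multi-path affine loops with linear inequalities [14]. A recent preprint announces that positivity is undecidable for polynomial maps [22]. Each of these results uses a specific primitive, whereas our lower bounds apply to every primitive outside an explicit class.

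Decidability with inequality guards has been obtained by restricting the loop body, for instance to one affine map (see the survey [3]) or one triangular weakly nonlinear map [12]. Our positive results allow any number of arbitrary polynomial assignments. Bell and Sun [2] decide identities along one well-defined orbit of a rational map. Goubault-Larrecq [10] advocated Noetherian topologies as a general basis for backward analysis, with polynomial programs as an example.

Arc-symmetric sets and their descending chain condition are due to Kurdyka [15]; see [19] for maps with such graphs. Theorem 5.4 is a short deduction from this theory and the method of [16]. To our knowledge, its converse and the results of Section 7 are new. The combination of Noetherian induction with large sets of return times is borrowed from Bell, Ghioca and Tucker [1]. The form of our question resembles the study of semialgebraic extensions of linear programming by Bodirsky, Jonsson and von Oertzen [6].

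Section 2 gives an example, Section 3 collects background, and Section 4 defines the programs. Section 5 proves decidability for the arc-symmetric class and Section 6 proves its maximality. Section 7 treats inequality tests under polynomial assignments, and Section 8 concludes.

## 2. An overview example

**Example 2.1.** The following loop contains an inequality and a cube root.
$$
\text{while } (xy=1\wedge x\ge0)\quad
\left\{\begin{aligned}
&(x,y):=(x-\tfrac32,\ y+\tfrac32);\\
\parallel\ &(x,y):=(\sqrt[3]{16x},\ y/4);
\end{aligned}\right\}
$$

Let $D_n$ be the set of inputs from which $n$ iterations can be executed.

1. $D_1$ is the positive branch of the hyperbola.
2. The first assignment stays on this branch only from $(2,\frac12)$, and the second only from $(\frac12,2)$. So $D_2$ consists of these two points.
3. Each of the two points is sent to the other. Hence $D_3=D_2$, and this set is the NTI.

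The chain would have stabilized for any other assignments built from polynomials and cube roots. The reason is that an analytic arc which runs inside the branch for a while can never leave it.

Now replace $x\ge0$ by $x\ge1$ and take the body $(x,y):=(x/2,2y)$. Then $D_n=\{xy=1,\ x\ge2^{n-1}\}$ for $n\ge1$, and the chain never stabilizes. The guard can tell whether the integer $k$ in $x=2^k$ is negative, which suffices to simulate counters.

The arc $x^4+y^4=1\wedge x\ge0$ also has end points. However, polynomial assignments cannot keep moving a point along this curve as they do along the hyperbola. We shall see that this test is harmless for polynomial programs, and stops being harmless when one suitable smooth operation is added.

## 3. Preliminaries

### 3.1. Semialgebraic sets and Nash functions

Let $\mathbb A$ be the field of real algebraic numbers. A subset of $\mathbb R^m$ is *semialgebraic* if it is a Boolean combination of polynomial inequalities. It is *defined over $\mathbb A$* if the coefficients can be taken in $\mathbb A$. The same words apply to a function through its graph. A *Nash function* is an analytic semialgebraic function on an open set. A *Nash arc* is a Nash map from a nonempty open interval to $\mathbb R^m$.

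A semialgebraic subset of $\mathbb R$ is finite or contains an interval. We also use the following standard facts [5].

- **(F1)** Quantifier elimination is effective over $\mathbb A$ [20]. A nonempty semialgebraic set defined over $\mathbb A$ has a point with coordinates in $\mathbb A$. We call the latter fact *transfer*.
- **(F2)** Every semialgebraic set is a finite union of Nash manifolds, each Nash diffeomorphic to an open cube. A semialgebraic subset of $\mathbb R^k$ with empty interior has dimension less than $k$.
- **(F3)** (Curve selection.) If $a$ is in the closure of a semialgebraic set $S$, some Nash arc $\gamma$ on $(-1,1)$ satisfies $\gamma(0)=a$ and $\gamma((0,1))\subseteq S$.
- **(F4)** (Puiseux.) If $f:[0,\varepsilon)\to\mathbb R$ is continuous and semialgebraic, there are an integer $q\ge1$ and a Nash function $g$ near $0$ with $f(s^q)=g(s)$ for small $s\ge0$.
- **(F5)** (Artin–Mazur, [5, §8.4].) Near any parameter $t_0$, a Nash arc can be written as $p\circ\sigma$. Here $p$ is a polynomial map, and $\sigma$ is a homeomorphism onto a neighbourhood of $y_0=\sigma(t_0)$ in the zero set of a polynomial map $F:\mathbb R^k\to\mathbb R^{k-1}$ whose Jacobian has rank $k-1$ at $y_0$.

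A function $\varphi:\mathbb R^m\to\mathbb R$ is *continuous rational* if it is continuous and $q\varphi=p$ for some polynomials $p$ and $q\neq0$.

- **(F6)** A continuous rational function on $\mathbb R^m$ is analytic along every analytic arc [9, 13].

### 3.2. Varieties of log general type

An irreducible complex variety is of *log general type* if the logarithmic Kodaira dimension of a desingularization equals its dimension. Suppose the normalization of a curve has genus $g$ and $s$ points at infinity. Then the curve is of log general type exactly when $2g-2+s>0$. Apart from this criterion we need only the following theorem. A morphism is *dominant* if its image is Zariski dense.

**Theorem 3.1 (Tsushima [21]).** *Let $V$ and $X$ be irreducible complex varieties, with $X$ of log general type. There are only finitely many dominant morphisms $V\to X$.*

### 3.3. Piecewise syndetic sets

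An *$h$-chain* is a finite increasing sequence of integers whose consecutive differences are at most $h$. A set $I\subseteq\mathbb N$ is *piecewise syndetic* if, for some $h$, it contains arbitrarily long $h$-chains.

**Theorem 3.2 (Brown's lemma [8, 11]).** *If a finite union of sets is piecewise syndetic, then so is one of the sets.*

## 4. Programs over a vocabulary

**Definition 4.1 (Vocabulary).** A *vocabulary* $\mathcal V$ is a collection of semialgebraic sets $S\subseteq\mathbb R^m$, called *tests*, and total semialgebraic functions $\mathbb R^m\to\mathbb R$, called *operations*. All are defined over $\mathbb A$, and $m$ may vary.

*Terms* are built from variables and constants in $\mathbb A$ using $+$, $\times$ and the operations. *Guards* are built using $\wedge$ and $\vee$ from the atoms $t=0$ and $(t_1,\dots,t_m)\in S$, where $t,t_1,\dots,t_m$ are terms and $S$ is a test.

**Definition 4.2 (Programs).** A *program over $\mathcal V$* has the form
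$$
\text{do}\quad g_1\to\mathbf x:=A_1(\mathbf x)\ \parallel\ \cdots\ \parallel\ g_l\to\mathbf x:=A_l(\mathbf x)\quad\text{od},
$$
where $\mathbf x\in\mathbb R^d$, the $g_i$ are guards and the $A_i$ are vectors of terms. A step executes any one command whose guard holds. If all guards coincide, the program is a *loop with $l$ paths*. The NTI is the set $D$ of inputs that admit an infinite run.

The empty vocabulary gives the real MPPs and polynomial guarded commands of [16]. We identify a guard with the set it defines. The primitives of a program are presented by their defining formulas.

Let $D_n$ be the set of inputs admitting a run of $n$ steps. Then
$$
D_0=\mathbb R^d,\qquad D_{n+1}=\bigcup_{i=1}^l\bigl(g_i\cap A_i^{-1}(D_n)\bigr).\tag{4.1}
$$
These sets decrease, and $D=\bigcap_nD_n$ by König's lemma.

**Definition 4.3.** A vocabulary is *convergent* if every program over it satisfies $D_N=D_{N+1}$ for some $N$. It is *undecidable* if there is a fixed loop with two paths over it whose termination on a given input in $\mathbb A^d$ is undecidable.

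**Proposition 4.4.** *For programs over a convergent vocabulary, the NTI is a computable semialgebraic set. It is decidable whether such a program terminates on all inputs from a given semialgebraic set defined over $\mathbb A$.*

*Proof.* By (F1) we can compute the sets (4.1) and compare them until $D_N=D_{N+1}$. The recursion then gives $D=D_N$. Disjointness from the input set is decidable, again by (F1). ∎

In particular, no vocabulary is both convergent and undecidable.

## 5. Decidability for arc-symmetric programs

**Definition 5.1 (Arc-symmetry).** A semialgebraic set $S\subseteq\mathbb R^m$ is *arc-symmetric* if, for every Nash arc $\gamma:I\to\mathbb R^m$, the set $\gamma^{-1}(S)$ is finite or equal to $I$. A function $\mathbb R^m\to\mathbb R$ is *arc-symmetric* if it is continuous and its graph is arc-symmetric. We write $\mathcal{AS}$ for the vocabulary of all such sets and functions defined over $\mathbb A$.

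Kurdyka [15] states the definition with analytic arcs. This gives the same sets by Artin approximation, but we use only the form above.

Algebraic sets and their connected components are arc-symmetric. So are finite unions and intersections of arc-symmetric sets. By (F3), arc-symmetric sets are closed.

Odd roots are arc-symmetric functions, since their graphs are algebraic. A continuous semialgebraic function that is analytic along all Nash arcs is arc-symmetric, by the identity theorem. This covers Nash functions and, by (F6), continuous rational functions. It also covers $\sqrt{x^4+y^4}$, because along an arc the radicand is zero or vanishes to orders divisible by four.

The next two lemmas belong to the theory developed in [15, 19]. We include proofs.

**Lemma 5.2 (Descending chain condition).** *Every chain $X_0\supseteq X_1\supseteq\cdots$ of arc-symmetric subsets of $\mathbb R^d$ is eventually constant.*

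*Proof.* We show by induction on $\dim M$ that $M\cap X_n$ is eventually constant for every semialgebraic $M$. This is clear for finite $M$. By (F2) we may assume $M=\psi((0,1)^k)$ for a Nash diffeomorphism $\psi$.

If $M\subseteq X_n$ for all $n$, we are done. Otherwise some $X_n$ misses a point $\psi(b)$. If $\psi^{-1}(X_n)$ had an interior point, the line joining it to $b$ would give a Nash arc violating Definition 5.1. Hence $\dim(M\cap X_n)<k$, and the induction hypothesis applies to $M\cap X_n$. ∎

Consequently every subset of $\mathbb R^d$ lies in a smallest arc-symmetric set, its *arc-symmetric closure*.

**Lemma 5.3.** *Let $\varphi=(\varphi_1,\dots,\varphi_k)$ have arc-symmetric components. If $S\subseteq\mathbb R^k$ is arc-symmetric, so is $\varphi^{-1}(S)$. Moreover, arc-symmetric functions are closed under composition.*

*Proof.* Let $\gamma:I\to\mathbb R^m$ be a Nash arc and $t_0\in I$. Fix $j$. By (F4), choose the least $q$ such that $\varphi_j(\gamma(t_0+s^q))$ agrees for small $s\ge0$ with a Nash function $g(s)$ defined near $0$.

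The Nash arc $s\mapsto(\gamma(t_0+s^q),g(s))$ lies in the graph of $\varphi_j$ for small $s\ge0$, and hence for all small $s$. If $q$ were even, $g$ would be even and thus a Nash function of $s^2$. This contradicts minimality, so $q$ is odd.

Let $r$ be the product of these exponents over all $j$. Then $s\mapsto\varphi(\gamma(t_0+s^r))$ is a Nash arc near $0$. As $r$ is odd, $s\mapsto t_0+s^r$ is a homeomorphism. Therefore $t_0$ has a neighbourhood in which $T=\gamma^{-1}(\varphi^{-1}(S))$ is finite or everything. Since $I$ is connected, the same alternative holds at all $t_0$. So either $T=I$, or $T$ is discrete and therefore finite.

Finally, the graph of $\psi\circ\varphi$ is the preimage of the graph of $\psi$ under $(\mathbf x,y)\mapsto(\varphi(\mathbf x),y)$, a map with arc-symmetric components. ∎

**Theorem 5.4.** *The vocabulary $\mathcal{AS}$ is convergent.*

*Proof.* By Lemma 5.3 all terms and guards are arc-symmetric. By (4.1), so is every $D_n$. Lemma 5.2 applies. ∎

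## 6. Undecidability beyond arc-symmetry

### 6.1. Simulating counters

We use three connected groups:
$$
\mathbb R,\qquad\{(x,y):xy=1,\ x>0\},\qquad\{(x,y):x^2+y^2=1\}.
$$
Their operations are addition, coordinatewise multiplication and complex multiplication, respectively. We call them the *basic groups* and write each multiplicatively. In each, multiplication and inversion are polynomial maps. Each basic group $\mathbb G$ has a surjective homomorphism $e:\mathbb R\to\mathbb G$, namely
$$
e(t)=t,\qquad e(t)=(\exp t,\exp(-t)),\qquad e(t)=(\cos t,\sin t).
$$

**Definition 6.1 (Cut).** A *cut* of a basic group $\mathbb G$ is an infinite semialgebraic subset different from $\mathbb G$.

**Lemma 6.2.** *Suppose that some guard over $\mathcal V$ intersects a basic group $\mathbb G$ in a cut $T$. Then $\mathcal V$ is undecidable.*

*Proof.* Fix a deterministic two-counter machine whose halting on given initial counter values is undecidable [17]. Each instruction halts, or increments a counter, or branches on whether a counter is zero and decrements it if it is not.

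We simulate the machine by a finite flowchart with polynomial assignments, finite nondeterministic choices, and assertions that are guards. A run stops when an assertion fails. The branch of a conditional instruction is guessed and then checked. We arrange that correct guesses are never blocked, and that wrong guesses are blocked before the next instruction starts.

Substituting $bz$ or $bz^{-1}$ for $z$, with $b\in\mathbb G$ algebraic, turns a guard into a guard. So we may translate and invert $T$.

*Case 1: $\mathbb G\setminus T$ is finite.* The missing points are algebraic, so we may assume $1\notin T$. Take an algebraic $a\in\mathbb G$ of infinite order. After replacing $a$ by a large power, we have $a^n\in T$ for all $n\ge1$.

Store a counter value $n$ as $z=a^n$. An increment is $z:=az$. The zero branch asserts $z=1$. The nonzero branch asserts $z\in T$ and executes $z:=a^{-1}z$.

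*Case 2: $\mathbb G\setminus T$ is infinite.* The boundary of $T$ consists of finitely many algebraic points. They divide $\mathbb G$ into open arcs, each contained in $T$ or disjoint from it. Both kinds occur, so two arcs of different kinds share an end point. After translating and possibly inverting, there is $\eta\in(0,1)$ such that
$$
e(t)\in T\ \text{ for } 0<t<\eta,\qquad e(t)\notin T\ \text{ for } -\eta<t<0.
$$
Thus, for $|t|<\eta$, the guard $z=1\vee z\in T$ holds at $z=e(t)$ exactly when $t\ge0$.

We describe the flowchart in terms of real quantities $t$, each stored as $e(t)$. Addition and negation are then polynomial assignments. A comparison $s\le t$ stands for the above guard applied to $e(t)e(s)^{-1}$, and is evaluated correctly whenever $|t-s|<\eta$. We abbreviate $s\le t\vee s\le-t$ by $s\le|t|$.

The numbers $t$ for which $e(t)$ is algebraic form a vector space over $\mathbb Q$ of dimension at least two. For the three groups it contains, respectively, the independent pairs $\{1,\sqrt2\}$, $\{\log2,\log3\}$ and $\{\pi,\arg(3+4i)\}$. Choose $\alpha,\beta$ in this space with
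$$
0<\alpha<\beta<\eta/5,\qquad\alpha/\beta\notin\mathbb Q.
$$
For each $n\in\mathbb N$ there is exactly one $\theta_n\in[-\beta,\beta]$ congruent to $n\alpha$ modulo $2\beta$. We have $\theta_0=0$, and $\theta_n\ne0$ for $n\ge1$.

A counter value $n$ is represented by any pair $(\theta,\varepsilon)$ with
$$
\theta=\theta_n,\qquad0<\varepsilon\le\beta,\qquad\varepsilon\le|\theta_j|\ \text{ for }1\le j\le n.\tag{6.1}
$$
The margin $\varepsilon$ lets a non-strict comparison certify that $n\neq0$. The instructions are implemented as follows.

- *Shift by $\pm\alpha$ (auxiliary).* Guess $k\in\{-1,0,1\}$, set $\theta:=\theta\pm\alpha+2k\beta$, and assert $-\beta\le\theta\wedge\theta\le\beta$.
- *Increment.* Shift by $\alpha$. Guess $\varepsilon'\in\{\varepsilon,\theta,-\theta\}$, assert $0\le\varepsilon'\wedge\varepsilon'\le\varepsilon\wedge\varepsilon'\le|\theta|$, and set $\varepsilon:=\varepsilon'$.
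- *Zero branch.* Assert $e(\theta)=1$.
- *Nonzero branch.* Assert $\varepsilon\le|\theta|$ and shift by $-\alpha$.

All compared quantities differ by at most $5\beta<\eta$, even after a wrong guess. So all comparisons are evaluated correctly. A shift succeeds for exactly one $k$ and produces $\theta_{n\pm1}$. In an increment, the only value of $\varepsilon'$ that passes is $\min(\varepsilon,|\theta_{n+1}|)$, which is positive. By (6.1), the zero branch passes exactly when $n=0$, and the nonzero branch exactly when $n\ge1$. Thus (6.1) is maintained. An algebraic representation of an initial value $n$ is computed by performing $n$ increments from $(0,\beta)$.

*Conversion to a loop.* In both cases, let the halting instruction assert a false equation. The flowchart then has an infinite run if and only if the machine does not halt.

By inserting nodes and duplicating edges, we may assume that each node $j\in\{1,\dots,r\}$ carries one assertion $g_j$ and has two outgoing edges, each labelled by a polynomial assignment. Add a variable $c$ for the current node, updated along the edges. Take the loop guard $\bigvee_j(c=j\wedge g_j)$. For $i=1,2$, Lagrange interpolation in $c$ gives one polynomial map $A_i$ that follows the $i$-th edge out of every node. This is the required loop. ∎

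*Remark.* If $\mathcal V$ contains only operations, they can be confined to the assignments. Keep the value of each term of the guard in an extra variable. Products and sums of squares then turn the guard into a single polynomial equation, as in [16].

### 6.2. Maximality of the arc-symmetric class

**Lemma 6.3.** *If a semialgebraic set $S\subseteq\mathbb R^m$ is defined over $\mathbb A$ and is not arc-symmetric, there is a Nash map $\gamma:\mathbb R\to\mathbb R^m$, defined over $\mathbb A$, such that $\gamma^{-1}(S)$ is a cut of $\mathbb R$.*

*Proof.* Take a Nash arc, with real coefficients, whose preimage $T$ of $S$ is infinite and is not the whole domain. A maximal open interval in $T$ has an end point $t_0$ in the domain. Every neighbourhood of $t_0$ contains a point of $T\setminus\{t_0\}$ and a point outside $T$.

By (F5) there are polynomial maps $F:\mathbb R^k\to\mathbb R^{k-1}$ and $p$, and a point $y_0$, with the following properties.

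1. $F(y_0)=0$, and the Jacobian of $F$ has rank $k-1$ at $y_0$.
2. Every neighbourhood of $y_0$ contains a zero $y\ne y_0$ of $F$ with $p(y)\in S$, and a zero $y'$ of $F$ with $p(y')\notin S$.

For fixed degrees, these are first-order conditions over $\mathbb A$ on $y_0$ and the coefficients of $F$ and $p$. By transfer, they hold for some algebraic choice of these data.

By the implicit function theorem, one coordinate parametrizes the zero set of $F$ near $y_0$. This gives a Nash arc defined over $\mathbb A$, on a small interval with rational end points. Compose it with $p$, and reparametrize the interval by a map $t\mapsto u+vt/\sqrt{1+t^2}$ with $u,v\in\mathbb Q$. By property 2, the preimage of $S$ is a cut. ∎

**Theorem 6.4 (Maximality).** *For every test or operation outside $\mathcal{AS}$, there are finitely many Nash functions $\mathbb R\to\mathbb R$, defined over $\mathbb A$, that together with it form an undecidable vocabulary.*

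*Consequently, a vocabulary containing all such Nash functions is convergent if it is contained in $\mathcal{AS}$, and undecidable otherwise.*

*Proof.* It suffices to find a guard, using only the given primitive, that defines a set $S$ which is not arc-symmetric. Substituting the components of the map from Lemma 6.3 then gives a cut, and Lemma 6.2 applies.

For a test there is nothing more to do. For an operation $\varphi$ whose graph is not arc-symmetric, use the guard $y=\varphi(\mathbf x)$.

In the remaining case $\varphi$ is discontinuous, while its graph is arc-symmetric and hence closed. A locally bounded function with closed graph is continuous, so $\varphi$ is unbounded near some point $a$. The guard $y\,(1+\varphi(\mathbf x)^2)=1$ defines a set that has $(a,0)$ in its closure but does not contain it. This set is not arc-symmetric.

The last assertion follows together with Theorem 5.4. ∎

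### 6.3. Piecewise rational operations

An operation is *piecewise rational* if $\mathbb R^m$ has a finite semialgebraic partition such that, on each part, the operation is a quotient of polynomials with nonvanishing denominator. All data are defined over $\mathbb A$. These are the total functions computed by loop-free code using the four arithmetic operations and comparisons. For them the auxiliary Nash functions are unnecessary.

**Theorem 6.5.** *A vocabulary consisting of piecewise rational operations is convergent if all of them are continuous rational, and undecidable otherwise.*

*Proof.* Continuous rational functions are arc-symmetric, so the first assertion follows from Theorem 5.4.

Let $\varphi$ be piecewise rational but not continuous rational. Some part of its partition has nonempty interior. Write $\varphi=p/q$ on that part, and let $E$ be the set defined by the guard $q\varphi=p$.

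Suppose $E\ne\mathbb R^m$. Take the line through an algebraic interior point of $E$ and an algebraic point outside $E$. The restriction of the guard to this line is a cut, and Lemma 6.2 applies.

Suppose now $E=\mathbb R^m$. Then $\varphi$ must be discontinuous, and $\varphi=p/q$ on the dense set $U=\{q\ne0\}$. If $\varphi(\mathbf x)$ tended to $\varphi(a)$ as $\mathbf x\to a$ within $U$, for every $a$, then density would make $\varphi$ continuous. So there are $a$ and $\rho>0$ such that $a$ lies in the closure of
$$
W=\{q^2>0,\ (p-\varphi(a)q)^2-\rho^2q^2>0\}.
$$

By (F3), some Nash arc $\gamma$ has $\gamma(0)=a$ and $\gamma(t)\in W$ for small $t>0$. A sufficiently long truncation of its Taylor series preserves the lowest-order terms along $\gamma$ of both polynomials defining $W$. So we may take $\gamma$ polynomial. By transfer we may also take $a$, $\rho$ and the coefficients of $\gamma$ algebraic.

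Write $p(\gamma(t))/q(\gamma(t))=P(t)/Q(t)$ in lowest terms. The guard
$$
Q(t)\,\varphi(\gamma(t))=P(t)
$$
holds for all but finitely many $t$. It fails at $t=0$. Indeed, if $Q(0)=0$, then $P(0)\ne0$. Otherwise $P(0)/Q(0)=\lim_{t\downarrow0}\varphi(\gamma(t))$, which differs from $\varphi(a)$ by at least $\rho$. Hence the guard defines a cut, and Lemma 6.2 applies. ∎

Li et al. also treat complex programs. There we take constants and inputs in $\overline{\mathbb Q}$, and define piecewise rational operations by constructible partitions over $\overline{\mathbb Q}$.

**Proposition 6.6.** *Adding any non-polynomial piecewise rational operation to complex MPPs makes termination undecidable, for a fixed loop with two paths.*

*Proof.* Write $\varphi=p/q$ on a dense Zariski open set, with $p$ and $q$ coprime. If $q\varphi=p$ holds everywhere, then $p$ vanishes on the zeros of $q$. So $q$ is constant and $\varphi$ is a polynomial. Otherwise the guard $q\varphi=p$ restricts to a cofinite proper subset of some line defined over $\overline{\mathbb Q}$. Case 1 of Lemma 6.2 applies unchanged to the additive group $\mathbb C$. ∎

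## 7. Polynomial programs with inequality guards

In this section the vocabularies to be classified contain only tests, so all terms are polynomials. Such a program may be unable to move along the arc supplied by Lemma 6.3, and further tests become harmless.

### 7.1. Rigid tests

**Definition 7.1 (Rigidity).** A semialgebraic set $R\subseteq\mathbb R^m$ is *rigid* if every irreducible variety $X\subseteq\mathbb C^m$ of positive dimension in which $R\cap X$ is Zariski dense is of log general type.

Every semialgebraic subset of an irreducible curve with $2g-2+s>0$ is rigid. So is every semialgebraic subset of the affine part of a smooth surface of degree at least five in $\mathbb P^3$ that contains no rational or elliptic curve.

Rigid sets do not satisfy the descending chain condition, as shrinking arcs show. The proof below uses instead the fact that the sets $D_n$ come from finitely many fixed maps.

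**Theorem 7.2.** *Let $\mathcal V$ contain no operations, and let each of its tests be a finite union of arc-symmetric sets and rigid sets. Then $\mathcal V$ is convergent.*

*Proof.* Put the guards in disjunctive normal form and split commands. Each guard is then a conjunction of an arc-symmetric condition and conditions $p(\mathbf x)\in R$, with $p$ polynomial and $R$ rigid.

For a word $w$ of commands, let $A_w$ be the composite assignment. The word can be executed from $\mathbf x$ exactly when
$$
\mathbf x\in C_w\quad\text{and}\quad p(\mathbf x)\in R\ \text{ for all }(p,R)\in\mathcal T_w.\tag{7.1}
$$
Here $C_w$ is arc-symmetric by Lemma 5.3, and $\mathcal T_w$ is a finite set of pairs of a polynomial map and a rigid set.

Suppose that $D_n\ne D_{n+1}$ for all $n$. For each $n\ge1$ choose a run of $n$ steps from a point of $D_n\setminus D_{n+1}$. No state of these runs lies in $D$. List the runs one after another as $\mathbf x_0,\mathbf x_1,\dots$. Let $E$ be the set of indices at which a run ends. Its gaps tend to infinity, so it is not piecewise syndetic. We shall find an index $i$ with $\mathbf x_i\in D$, which is a contradiction.

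*Step 1: a minimal recurrent set.* For $J\subseteq\mathbb N$ write $\mathbf x_J=\{\mathbf x_j:j\in J\}$. By Lemma 5.2, choose a piecewise syndetic set $I$ for which the arc-symmetric closure $Y$ of $\mathbf x_I$ is minimal. Let $V$ be the Zariski closure of $Y$ in $\mathbb C^d$.

The real points of a complex algebraic set form an arc-symmetric set. So minimality gives the following property.

> $(*)$ For every piecewise syndetic $J\subseteq I$, the set $\mathbf x_J$ has arc-symmetric closure $Y$ and Zariski closure $V$.

The variety $V$ is irreducible. Indeed, by Theorem 3.2 one of its irreducible components contains $\mathbf x_J$ for a piecewise syndetic $J\subseteq I$, and $(*)$ applies.

*Step 2: return words.* Fix $h$ such that $I$ contains arbitrarily long $h$-chains. For a word $w$ with $1\le|w|\le h$, let $I_w$ be the set of $i\in I$ such that:

- the next element of $I$ is $i+|w|$;
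- the indices $i$ and $i+|w|$ belong to the same run;
- that run executes $w$ between them.

Call $w$ *good* if $I_w$ is piecewise syndetic. Let $B$ be the union of $E$ and the sets $I_w$ for which $w$ is not good. By Theorem 3.2, $B$ is not piecewise syndetic.

There are arbitrarily long $h$-chains in $I$ that span an interval disjoint from $B$. Otherwise, for some $L$, the interval spanned by every $h$-chain of $L$ elements of $I$ would meet $B$. Cutting long $h$-chains into blocks of $L$ elements would then give arbitrarily long $2hL$-chains in $B$.

Add to such a chain all elements of $I$ in the interval it spans. We obtain arbitrarily long pieces of runs
$$
\mathbf x_{i_0}\xrightarrow{w_1}\mathbf x_{i_1}\xrightarrow{w_2}\cdots\xrightarrow{w_L}\mathbf x_{i_L},\tag{7.2}
$$
in which every $i_k$ lies in $I$ and every $w_k$ is good.

*Step 3: good words act dominantly.* Let $w$ be good. Both $I_w$ and $I_w+|w|$ are piecewise syndetic subsets of $I$. The arc-symmetric set $C_w\cap A_w^{-1}(Y)$ contains $\mathbf x_{I_w}$. By $(*)$,
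$$
Y\subseteq C_w,\qquad A_w(Y)\subseteq Y.\tag{7.3}
$$
Hence $A_w$ maps $V$ to itself. Its image contains $\mathbf x_{I_w+|w|}$, so $A_w:V\to V$ is dominant, again by $(*)$.

Let $(p,R)\in\mathcal T_w$, and let $X_p$ be the Zariski closure of $p(V)$. This variety is irreducible, and $p(\mathbf x_{I_w})\subseteq R$ is dense in it. By rigidity, $X_p$ is a point or is of log general type. In either case there are only finitely many dominant morphisms $V\to X_p$, by Theorem 3.1.

Let $\mathcal P$ be the set of restrictions $(p\circ A_u)|_V$, where $p$ occurs in $\mathcal T_w$ for a good word $w$, and $u$ is a possibly empty concatenation of good words. Each such restriction is a dominant morphism to one of the finitely many varieties $X_p$. Therefore $\mathcal P$ is finite.

*Step 4: closing a cycle.* Define the *profile* of $\mathbf x\in Y$ to be the tuple $(f(\mathbf x))_{f\in\mathcal P}$. For a good word $w$ the following hold.

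- (a) Whether $w$ can be executed from $\mathbf x\in Y$ depends only on the profile of $\mathbf x$. This follows from (7.1) and (7.3).
- (b) The point $A_w(\mathbf x)$ lies in $Y$. Its profile is that of $\mathbf x$, reindexed by the map $f\mapsto f\circ A_w$ from $\mathcal P$ to itself.

By (b), the number of distinct profiles in (7.2) is at most the number of maps $\mathcal P\to\mathcal P$. This bound does not depend on the piece chosen. For large $L$, two states $\mathbf x_{i_k}$ and $\mathbf x_{i_{k'}}$ with $k<k'$ therefore have the same profile.

Put $u=w_{k+1}\cdots w_{k'}$. By (a) and (b), $u$ can be executed from every point of $Y$ with this profile, and it leads to a point of $Y$ with the same profile. So $u$ can be repeated forever from $\mathbf x_{i_k}$. Thus $\mathbf x_{i_k}\in D$, the desired contradiction. ∎

*Remark.* All states reachable from one input have coordinates in a finitely generated ring. For a curve of log general type, Siegel's theorem says that only finitely many such points lie on it, which suggests the result for curves. In higher dimension the corresponding finiteness statement is part of the Lang–Vojta conjecture. The proof above needs neither.

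### 7.2. Classification of tests in low dimension

**Definition 7.3 (Conic condition).** A test $S\subseteq\mathbb R^m$ satisfies the *conic condition* if $p^{-1}(S)$ is finite or equal to $\mathbb G$, for every basic group $\mathbb G$ and every real polynomial map $p:\mathbb G\to\mathbb R^m$.

**Theorem 7.4.** *Let $\mathcal V$ contain no operations.*

1. *If some test violates the conic condition, then $\mathcal V$ is undecidable.*
2. *Suppose that each test has dimension at most one or has nonempty interior; this holds for all tests in one or two variables. If all tests satisfy the conic condition, then $\mathcal V$ is convergent.*

*Proof.* (1) A semialgebraic set is infinite exactly when it has a non-isolated point. So for $p$ of fixed degree, "$p^{-1}(S)$ is a cut" is a first-order condition on the coefficients of $p$. By transfer they can be chosen algebraic. Lemma 6.2 applies to the guard $p(z)\in S$.

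(2) We verify the hypothesis of Theorem 7.2 for each test $S$. If $S$ has an interior point, the conic condition for the lines through it gives $S=\mathbb R^m$.

Let $\dim S\le1$. Finite sets are arc-symmetric. So it suffices to treat $S\cap C$, where $C$ is a one-dimensional irreducible component of the complex Zariski closure of $S$. If $C$ is of log general type, then $S\cap C$ is rigid.

Otherwise the normalization $\widetilde C$ has genus zero and one or two points at infinity. The curve $C$ contains infinitely many points of $S$, so it is defined over $\mathbb R$. So is the normalization map $\nu:\widetilde C\to C$. This is a finite morphism of affine curves, and an isomorphism outside a finite set $Z\subseteq C$.

The smooth completion of $\widetilde C$ has real points, so it is the real projective line. The points removed from it are one real point, two real points or a conjugate pair. Accordingly, $\widetilde C$ is isomorphic over $\mathbb R$ to the line, the hyperbola $xy=1$, or the circle. In each case, every connected component $H$ of $\widetilde C(\mathbb R)$ is polynomially isomorphic to a basic group.

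By the conic condition, $\nu(H)$ is contained in $S$ or meets it in a finite set. The sets $\nu(H)$ cover $C(\mathbb R)\setminus Z$. Hence $S\cap C$ is the union of a finite set and some of the sets $\nu(H)$. It remains to show that $\nu(H)$ is arc-symmetric.

Let $\gamma$ be a nonconstant Nash arc with $\gamma^{-1}(\nu(H))$ infinite. Then $\gamma$ lies in $C$ and meets $Z$ at finitely many parameters. The coordinates of $\nu^{-1}\circ\gamma$ are meromorphic, and they are locally bounded because $\nu$ is finite. So they extend to a continuous lift of $\gamma$ to $\widetilde C(\mathbb R)$. The image of this lift is connected and meets $H$, hence lies in $H$. Thus $\gamma$ lies in $\nu(H)$. ∎

**Example 7.5.** The test $x^2+y^2=1\wedge x\ge0$ is itself a cut of the circle, so it makes termination undecidable. The set $R=\{x^4+y^4=1,\ x\ge0\}$ lies on a curve of genus three, so it is rigid and $\{R\}$ is convergent.

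This example also shows that the auxiliary functions in Theorem 6.4 cannot be omitted in general.

**Corollary 7.6.** *There are two convergent vocabularies, each with a single element, whose union is undecidable. Hence no vocabulary with decidable termination contains all the others.*

*Proof.* Take $\{R\}$ as in Example 7.5, and $\{\psi\}$ with $\psi(t)=(1+t^4)^{-1/4}$. The function $\psi$ is Nash, so $\{\psi\}$ is convergent by Theorem 5.4. The guard $(t\psi(t),\psi(t))\in R$ defines the cut $t\ge0$. ∎

## 8. Conclusions

Over the reals, the decidability theorem of Li et al. extends to arc-symmetric tests and operations, and no further semialgebraic primitive can be added to that class. Among piecewise rational operations, the limit is the continuous rational functions over $\mathbb R$ and the polynomials over $\mathbb C$. With polynomial assignments there is a second, incomparable extension, by inequalities on rigid sets. For tests of dimension one and tests in two variables, the conic condition marks the exact border.

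Two cases remain unclassified. The first concerns tests of dimension at least two with empty interior, under polynomial assignments. There the conic condition is necessary for decidability and the hypothesis of Theorem 7.2 is sufficient, but we do not know whether the conic condition is sufficient. The second concerns operations that are neither arc-symmetric nor piecewise rational, when Nash functions are not available. Finally, the proof of Theorem 7.2 gives no explicit bound on the number of iterations needed to compute the NTI, and it would be interesting to find one.
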